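\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newdefinition{assumption}{Assumption}
\newdefinition{remark}{Remark}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Lone}{\ensuremath{\mathcal{L}_1}}
\newcommand{\Linfty}{\ensuremath{\mathcal{L}_\infty}}
\DeclareMathOperator{\Co}{\mathbf{Co}}
\DeclareMathOperator{\offdiag}{off-diag}

\begin{document}

\title{Polyhedral Bounds on $\Lone$ and $\Linfty$ Incremental Gains of
Contracting Systems: Asymptotic Exactness and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

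\begin{abstract}
Kousoulidis and Forni gave sufficient conditions, based on a single polytope, for
bounding the incremental $\Lone$ and $\Linfty$ gains of $\dot x=f(x)+Bw$, $z=Cx$.
We let the polytope depend on the state and prove a quantitative converse. Suppose
that the Jacobian of $f$ is bounded and uniformly continuous, and that the
variational dynamics are uniformly exponentially stable. Then, in dimension
$n\ge2$, the best bound that uses $m$ vertices (or half-spaces) at each state
exceeds the true gain by $O(m^{-1/(n-1)})$. For every $n\ge 2$ we give a system
for which this order cannot be improved. For an exponentially stable polytopic
relaxation, the original bound converges to the gain of the relaxation at the same
optimal worst-case rate, which is attained by one linear program followed by an
explicit reduction step. A final example satisfies our assumptions but admits no
solution of the original conditions.
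\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An open system defines an operator $\cG$ from inputs $w$ to outputs $z$. The
Lipschitz constant of this operator is the incremental gain. It measures the
sensitivity of the system to disturbances and, by the small gain theorem, its
tolerance to unmodeled feedback \cite{DV}. We study the gains
\begin{equation}
\|\cG\|_p=\sup_{w_1-w_2\in\mathcal{L}_p\setminus\{0\}}
\frac{\|\cG w_1-\cG w_2\|_p}{\|w_1-w_2\|_p},\qquad p\in\{1,\infty\},
\end{equation}
where $\|w\|_1=\int_0^\infty|w|_1\,dt$ and
$\|w\|_\infty=\operatorname{ess\,sup}_t|w|_\infty$.

Polytopes are a natural tool for these two gains. Every exponentially stable
polytopic linear differential inclusion (LDI) has a polyhedral Lyapunov function
\cite{MP}, although its complexity cannot be bounded in terms of the dimension
alone (see \cite{AJ} and its references). The $\Linfty$ gain of such an LDI can be
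approximated by invariant polytopes of a discretized system \cite{BM,FG}. For
nonlinear systems, Kousoulidis and Forni \cite{KF} enclose the Jacobian in a
polytope of matrices and bound both incremental gains with one polytope of
prescribed complexity $m$. Their bound has two sources of conservatism: the LDI
has more trajectories than the system, and $m$ is finite. Their theorems estimate
neither loss.

State-dependent storage functions are a standard remedy for the first loss, in
contraction analysis and in differential dissipativity \cite{FS14,FS13,Verhoek}.
Parameter-dependent polytopes have also been used for invariance \cite{Gupta}. We
are not aware of an earlier result showing that state-dependent polytopes recover
the true $\Lone$ and $\Linfty$ incremental gains, or determining how many vertices
they need.

This paper answers both questions for systems with a bounded, uniformly continuous
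Jacobian and uniformly exponentially stable variational dynamics. We extend the
conditions of \cite{KF} to state-dependent polytopes and show that
$O(\varepsilon^{-(n-1)})$ vertices at each state certify the true gain to within
$\varepsilon$ (Theorems~\ref{thm:one} and~\ref{thm:inf}). No bound on the inputs
or states is needed. This number of vertices is necessary in the worst case, in
every dimension $n\ge2$ (Theorem~\ref{thm:lower}). We also find the exact
worst-case rate at which the bound of \cite{KF} approaches the gain of a stable
LDI (Theorems~\ref{thm:lower} and~\ref{thm:lp}). Throughout, complexity means the
number of vertices at each state. We do not bound the complexity of the dependence
on the state, and we give a finite algorithm only for constant polytopes.

Section~\ref{sec:gains} expresses the gains through the variational system.
Section~\ref{sec:poly} contains the conditions and the converse theorems.
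Section~\ref{sec:alg} treats computation and related methods. The examples in
Section~\ref{sec:examples} prove the lower bound and separate the new conditions
from the old.

{\small
\medskip\noindent
\textbf{Notation:} $|\cdot|$ is the Euclidean norm or its induced matrix norm,
$e_i$ is the $i$th basis vector, $\bm 1$ is a vector of ones, and
$[k]=\{1,\dots,k\}$. The columns of a matrix $B$ are $B_i$ and the rows of $C$ are
$C^i$. Horizontal and vertical stacking are written $[A,B]$ and $[A;B]$. Matrix
inequalities are entrywise and $\Co$ is the convex hull. We set $d=n-1$.
}

\section{Incremental Gains and Variational Systems}
\label{sec:gains}

We consider
\begin{equation}
\dot x=f(x)+Bw,\qquad z=Cx,\qquad x(0)=0,
\label{eq:sys}
\end{equation}
with $n\ge2$ states, $n_w$ inputs and $n_z$ outputs. The field $f$ is $C^1$ with
$|\partial f(x)|\le L$ for all $x$, and inputs are arbitrary locally integrable
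functions. Let $\cR$ be the set of states visited by solutions of \eqref{eq:sys}.
Along the solution with input $w$, let $\Phi_w(t,s)$ be the transition matrix of
the variational dynamics $\dot\xi=\partial f(x(t))\xi$. The following
characterization is classical; see \cite{DV,Fromion}.

\begin{proposition}[Gains from the variational system]
\label{prop:gain}
\begin{equation}
\|\cG\|_1=\sup_{w,s,i}\int_s^\infty|C\Phi_w(t,s)B_i|_1\,dt,\qquad
\|\cG\|_\infty=\sup_{w,t,i}\int_0^t|B^T\Phi_w(t,s)^T(C^i)^T|_1\,ds .
\end{equation}
\end{proposition}

\begin{pf}
Let $\cG'_w$ be the causal linear operator with the continuous kernel
$C\Phi_w(t,s)B$. The right-hand sides are $\sup_w\|\cG'_w\|_p$, by the usual
formulas for induced norms of integral operators. As $h\to0$, the quotient
$(\cG(w+h\,\delta w)-\cG w)/h$ tends to $\cG'_w\delta w$ uniformly on bounded
intervals, so $\|\cG'_w\|_p\le\|\cG\|_p$. The reverse bound follows from
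$\cG w_1-\cG w_2=\int_0^1\cG'_{w_2+\theta(w_1-w_2)}(w_1-w_2)\,d\theta$.
\hfill$\Box$
\end{pf}

Our converse results concern systems that contract in the following sense.

\begin{assumption}
\label{ass}
The Jacobian $\partial f$ is uniformly continuous, and there are $K\ge1$ and
$\lambda>0$ such that $|\Phi_w(t,s)|\le K\ee^{-\lambda(t-s)}$ for all inputs $w$
and all $t\ge s\ge0$.
\end{assumption}

The exponential bound holds if the Jacobians share an exponentially decaying norm,
as is required to initialize the algorithm of \cite{KF}. It is strictly weaker:
in Section~\ref{sec:ex2} it holds although the Jacobian is unstable at a reachable
state.

\section{State-Dependent Polyhedral Approximation of Gains}
\label{sec:poly}

\subsection{Polyhedral Preliminaries}
\label{sec:prelim}

Let the convex hull of the columns of $V$ contain $0$ in its interior. Its gauge
function and the directional derivative of that function are
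\begin{equation}
\psi(\xi)=\min\{\bm1^Tp:\xi=Vp,\ p\ge0\},\qquad
\psi'(\xi;\zeta)=\min\{\bm1^Tp+\theta\psi(\xi):\zeta=Vp+\theta\xi,\ p\ge0,\
\theta\in\R\}.
\label{eq:gauge}
\end{equation}
See \cite[Section 3.1]{KF}. A set $\cA=\{A_1,\dots,A_k\}$ of matrices is a
\emph{relaxation} of \eqref{eq:sys} if $\partial f(x)\in\Co\cA$ for all $x$. After
a rescaling of $V$, Theorem~1 of \cite{KF} states that $\|\cG\|_1\le\gamma$
whenever, for some relaxation and some matrices $V,P,M_1,\dots,M_k$,
\begin{subequations}
\label{eq:KF}
\begin{gather}
P\ge0,\qquad [B,-B]=VP,\qquad \bm1^TP=\gamma\bm1^T,\\
\offdiag(M_i)\ge0,\qquad A_iV=VM_i,\qquad
\bm1^TM_i=-[\,|CV_1|_1,\dots,|CV_m|_1]\qquad(i\in[k]).
\end{gather}
\end{subequations}
Let $\beta(m)$ be the infimum of such $\gamma$, for a given $\cA$, over $V$ with
at most $m$ columns. The proof in \cite{KF} shows that \eqref{eq:KF} implies
\begin{equation}
\psi(\pm B_i)\le\gamma\quad(i\in[n_w]),\qquad
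\psi'(\xi;A\xi)\le-|C\xi|_1\quad(\xi\in\R^n,\ A\in\Co\cA).
\label{eq:const}
\end{equation}
Conversely, suppose that a polyhedral gauge satisfies \eqref{eq:const}, and let
$V$ list its vertices. Then \eqref{eq:gauge} gives $P$ and $M_i$ as in
\eqref{eq:KF}, except that their column sums may be too small. Adding to each
column a nonnegative multiple of a vector $p_0>0$ with $Vp_0=0$ restores equality.
So \eqref{eq:KF} and \eqref{eq:const} define the same $\beta(m)$.

Write $\Phi_A$ for the transition matrix of $\dot\xi=A(t)\xi$. We call $\cA$
\emph{stable} if $\Phi_A(t,0)$ decays exponentially, uniformly over measurable
$A(\cdot)$ with values in $\Co\cA$. The worst-case $\Lone$ gain of this LDI is
\[
\gamma_\cA=\sup_{A(\cdot),\,i}\int_0^\infty|C\Phi_A(t,0)B_i|_1\,dt .
\]
Integrating \eqref{eq:const} gives $\beta(m)\ge\gamma_\cA$ for all $m$.

To get below $\gamma_\cA$ we let the polytope move. An \emph{$m$-polyhedral
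storage} is a locally Lipschitz function $\psi:\R^n\times\R^n\to\R$ such that each
$\psi(x,\cdot)$ is the gauge of a polytope $\cV(x)$ with at most $m$ vertices and
with $0$ in its interior. Its rate of change is measured by
\[
D\psi(x,\xi;\nu,\zeta)=\limsup_{h\downarrow0}
\frac{\psi(x+h\nu,\xi+h\zeta)-\psi(x,\xi)}{h},
\]
and we use the same notation for other functions.

\subsection{Polyhedral Gain Conditions}

\begin{theorem}[Incremental $\Lone$ gain]
\label{thm:one}
Let $\gamma_1(m)$ be the infimum of all $\gamma$ for which some $m$-polyhedral
storage satisfies, at every $x\in\cR$,
\begin{subequations}
\label{eq:one}
\begin{align}
\psi(x,\pm B_i)&\le\gamma &&\text{for all } i\in[n_w],\label{eq:one-a}\\
D\psi\big(x,v;f(x)+Bw,\partial f(x)v\big)&\le-|Cv|_1
&&\text{for all $w\in\R^{n_w}$ and vertices $v$ of $\cV(x)$}.\label{eq:one-b}
\end{align}
\end{subequations}
Then $\|\cG\|_1\le\gamma_1(m)$. Under Assumption~\ref{ass} there are $\kappa$ and
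$m_0$, depending only on $n,L,K,\lambda,B,C$, such that
\[
\gamma_1(m)\le\|\cG\|_1+\kappa\,m^{-1/(n-1)}\qquad\text{for all }m\ge m_0 .
\]
\end{theorem}

\begin{theorem}[Incremental $\Linfty$ gain]
\label{thm:inf}
Let $\gamma_\infty(m)$ be the infimum of all $\gamma$ for which some
$m$-polyhedral storage satisfies, at every $x\in\cR$,
\begin{subequations}
\label{eq:inf}
\begin{align}
\psi(x,\pm (C^i)^T)&\le\gamma &&\text{for all } i\in[n_z],\label{eq:inf-a}\\
D\psi\big(x,v;-f(x)-Bw,\partial f(x)^Tv\big)&\le-|B^Tv|_1
&&\text{for all $w\in\R^{n_w}$ and vertices $v$ of $\cV(x)$}.\label{eq:inf-b}
\end{align}
\end{subequations}
Then $\|\cG\|_\infty\le\gamma_\infty(m)$. Under Assumption~\ref{ass} there are
$\kappa$ and $m_0$, depending only on $n,L,K,\lambda,B,C$, such that
\[
\gamma_\infty(m)\le\|\cG\|_\infty+\kappa\,m^{-1/(n-1)}
\qquad\text{for all }m\ge m_0 .
\]
\end{theorem}

\begin{theorem}[Optimality of the rate]
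\label{thm:lower}
For every $n\ge2$ there are $c>0$, a system $(f,B,C)$ with two inputs and two
outputs, and a stable finite set $\cA$ with the following properties. Both
$(f,B,C)$ and $(f,C^T,B^T)$ satisfy Assumption~\ref{ass}, and for all $m\ge1$
\begin{align*}
\gamma_1(m)&\ge\|\cG\|_1+c\,m^{-1/(n-1)} &&\text{for }(f,B,C),\\
\gamma_\infty(m)&\ge\|\cG\|_\infty+c\,m^{-1/(n-1)} &&\text{for }(f,C^T,B^T),\\
\beta(m)&\ge\gamma_\cA+c\,m^{-1/(n-1)} &&\text{for }(\cA,B,C).
\end{align*}
\end{theorem}

By \eqref{eq:const}, each solution of \eqref{eq:KF} gives a solution of
\eqref{eq:one} that does not depend on $x$. Hence $\gamma_1(m)\le\beta(m)$ for
every relaxation, and the new bound is never worse than that of \cite{KF}. Under
Assumption~\ref{ass}, it certifies every number above the true gain.

In Theorem~\ref{thm:inf}, let the rows of $H(x)$ be the vertices of $\cV(x)$. Then
$\psi(x,\cdot)$ is the support function of $\{\delta x:H(x)\delta x\le\bm1\}$, an
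intersection of at most $m$ half-spaces. Condition \eqref{eq:inf-b} keeps the
variational state in this moving set when $|\delta w|_\infty\le1$, and
\eqref{eq:inf-a} bounds the output there. This extends \cite[Theorem 2]{KF}.

\begin{remark}
Suppose that the vertices are the columns of a $C^1$ matrix $V(x)$, with
derivative $\dot V$ along $\nu=f(x)+Bw$. Then \eqref{eq:one-b} holds if, for each
$(x,w)$, some $M$ satisfies
\[
\offdiag(M)\ge0,\qquad\partial f(x)V-\dot V=VM,\qquad
\bm1^TM\le-[\,|CV_1|_1,\dots,|CV_m|_1].
\]
Indeed, $V(x+h\nu)(I+hM)=V+h\,\partial f(x)V+o(h)$, and $I+hM\ge0$ for small $h$.
The new term compared with \eqref{eq:KF} is $\dot V$.
\end{remark}

\begin{remark}
To certify a bound one need not know $\cR$. It suffices to check the conditions on
any set that contains it.
\end{remark}

\subsection{Proofs}

We first build a nearly optimal storage that is convex in $\xi$, and then make it
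polyhedral. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:ex1}. The first
step combines Willems' available storage \cite{Willems} with the method of
perturbing the dynamics before smoothing, as in \cite{Krylov}.

Call $S:\R^n\times\R^n\to\R$ \emph{$N$-regular} if each $S(x,\cdot)$ is convex and
positively homogeneous, $0\le S(x,\xi)\le N|\xi|$, and
$|S(x,\xi)-S(x',\xi)|\le\Lambda|x-x'||\xi|$ for some finite $\Lambda$.

\begin{lemma}[Convex storage]
\label{lem:convex}
Under Assumption~\ref{ass} there is $N\ge1$, depending only on $K,\lambda,B,C$,
such that for each $\mu\in(0,1]$ some $N$-regular $S$ satisfies
\begin{equation}
S(x,\pm B_i)\le\|\cG\|_1+N\mu,\qquad
DS\big(x,\xi;f(x)+Bw,\partial f(x)\xi\big)\le-|C\xi|_1-\mu|\xi|
\label{eq:S-one}
\end{equation}
for all $x\in\cR$ and all $i,w,\xi$. Another $N$-regular $S$ satisfies, for the
same range of variables,
\begin{equation}
S(x,\pm(C^i)^T)\le\|\cG\|_\infty+N\mu,\qquad
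DS\big(x,\xi;-f(x)-Bw,\partial f(x)^T\xi\big)\le-|B^T\xi|_1-\mu|\xi| .
\label{eq:S-inf}
\end{equation}
\end{lemma}

\begin{pf}
Let $\omega$ be a nondecreasing modulus of continuity of $\partial f$, and put
$\theta=\mu\lambda/(2K)$. Choose $\rho>0$ with $\omega(\rho)\le\theta/2$, and then
$0<\eta\le\theta/2$ with $K\eta(1+1/\lambda)<\rho/2$. An \emph{$\eta$-solution} is
a pair $(x(\cdot),A(\cdot))$ on $[0,\infty)$, with $x$ locally absolutely
continuous and $A$ measurable, such that for some input $w$
\begin{equation}
|x(0)|<\eta,\qquad \operatorname{ess\,sup}|\dot x-f(x)-Bw|<\eta,\qquad
\operatorname{ess\,sup}|A-\partial f(x)|<\eta .
\label{eq:eta}
\end{equation}
Let $\bar x$ solve \eqref{eq:sys} with the same input, and let $\Delta=x-\bar x$.
As long as $|\Delta|\le\rho$ we have
$|\dot\Delta-\partial f(\bar x)\Delta|\le\omega(\rho)\rho+\eta$, and so
$|\Delta|\le K\eta+(K/\lambda)(\omega(\rho)\rho+\eta)<\rho$. Thus $|\Delta|<\rho$
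for all time, and $|A-\partial f(\bar x)|\le\theta$ almost everywhere. Variation
of constants and Gronwall's inequality now give
\begin{equation}
|\Phi_A(t,s)|\le K\ee^{-\lambda(t-s)/2},\qquad
|\Phi_A(t,s)-\Phi_w(t,s)|\le\mu K\ee^{-\lambda(t-s)/2}.
\label{eq:close}
\end{equation}

Put $q_\mu(\xi)=|C\xi|_1+\mu|\xi|$ and
\[
S_0(x,\xi)=\sup\int_s^\infty q_\mu(\Phi_A(t,s)\xi)\,dt ,
\]
where the supremum is over $\eta$-solutions and times $s$ with $x(s)=x$, and
$\sup\emptyset=0$. Each $S_0(x,\cdot)$ is a seminorm. By \eqref{eq:close} and
Proposition~\ref{prop:gain}, $S_0(x,\xi)\le N|\xi|$ and
$S_0(x,B_i)\le\|\cG\|_1+N\mu$ for a suitable $N$. The inequalities \eqref{eq:eta}
are strict, so they persist when a small constant vector is added to $x(\cdot)$.
Hence $S_0$ is lower semicontinuous in $x$, and in particular measurable.

Choose $\delta>0$ with $\max\{2\delta,2L\delta,\omega(2\delta)\}<\eta$. Fix
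$x\in\cR$ and $w\in\R^{n_w}$, and write $\nu=f(x)+Bw$ and $A=\partial f(x)$. Let
$|b|\le\delta$ and $h|\nu|\le\delta$. An exact solution through $x$, shifted by a
vector of norm at most $2\delta$, gives an $\eta$-solution. So $\eta$-solutions
pass through $x+b$ and $x+b\pm h\nu$. Moreover, the segment $t\mapsto x+b+t\nu$,
$|t|\le h$, with the constant matrix $A$ and input $w$, obeys the last two
constraints in \eqref{eq:eta}. We may therefore follow an $\eta$-solution up to
$x+b$, then the segment up to $x+b+h\nu$, and then any $\eta$-solution through
that point. This shows
\begin{equation}
S_0(x+b+h\nu,\ee^{hA}\xi)+\int_0^hq_\mu(\ee^{tA}\xi)\,dt\le S_0(x+b,\xi).
\label{eq:dp}
\end{equation}
Let $S(x,\xi)$ be the average of $S_0(x+b,\xi)$ against a smooth probability
density supported in $|b|\le\delta$. Then $S$ is $N$-regular and inherits the
bound at $\pm B_i$. Averaging \eqref{eq:dp}, dividing by $h$ and letting
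$h\downarrow0$ gives \eqref{eq:S-one}.

For \eqref{eq:S-inf}, take $q_\mu(\xi)=|B^T\xi|_1+\mu|\xi|$ and
$S_0(x,\xi)=\sup\int_0^tq_\mu(\Phi_A(t,s)^T\xi)\,ds$, over $\eta$-solutions and
times with $x(t)=x$. The bounds and the measurability follow as before. Follow any
$\eta$-solution up to $x+b-h\nu$, then the segment up to $x+b$, and then an
$\eta$-solution through that point. This gives \eqref{eq:dp} with $(-\nu,A^T)$ in
place of $(\nu,A)$, and we average in the same way.
\hfill$\Box$
\end{pf}

The second step is the main one. Since inputs are unbounded, the velocity $\nu$
can be arbitrarily large, so the error made in the derivative must be independent
of $\nu$. We approximate $S$ by a maximum of concave quadratics, as in max-plus
methods \cite{FM,AGL}, and then take a convex hull. Concavity makes the hull a
polytope, and placing the centers of the quadratics on a lattice limits its number
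of vertices.

\begin{lemma}[Polyhedral reduction]
\label{lem:reduce}
Given $n$, $L$ and $N\ge1$, there is $\kappa_0$ such that the following holds. For
every $N$-regular $S$ and $\mu\in(0,1]$ there is an $m$-polyhedral storage $\psi$,
with $m\le\kappa_0\mu^{-d}$, such that:
\begin{enumerate}
\item[(i)] $S(x,\xi)\le\psi(x,\xi)\le S(x,\xi)+\mu|\xi|$.
\item[(ii)] Let $x,\nu\in\R^n$ and $|A|\le L$, and let $q\le N|\cdot|$ be a
seminorm. If $DS(x,\xi;\nu,A\xi)\le-q(\xi)-\mu|\xi|$ for all $\xi$, then
$D\psi(x,v;\nu,Av)\le-q(v)$ at all vertices $v$ of $\cV(x)$.
\item[(iii)] If $S$ does not depend on $x$, neither does $\psi$.
\end{enumerate}
\end{lemma}

\begin{pf}
Dividing $S$, $q$ and $\mu$ by $N$, we may take $N=1$. Let
$\varepsilon=\mu/\kappa_1$, where $\kappa_1\ge n$ is fixed in Step~5. Constants in
$O(\cdot)$ depend only on $n$ and $L$.

\emph{Step 1: approximation in a chart.}
Choose $2n$ orthogonal matrices $O_\alpha$ whose first columns are the vectors
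$\pm e_i$. Put $r_\alpha(\xi)=(O_\alpha^T\xi)_1$ and
$\iota_\alpha(u)=O_\alpha[1;u]$ for $u\in\R^d$. Any $\xi$ with $r=r_\alpha(\xi)>0$
is uniquely of the form $\xi=r\,\iota_\alpha(u)$. We omit $\alpha$ when it is
fixed.

The function $\sigma(u)=S(x,\iota(u))$ is convex and $1$-Lipschitz. For
$y\in\varepsilon\Z^d$ define
\[
a_y(x)=\min_u\{\sigma(u)+\tfrac12|u-y|^2\},\qquad
\hat\sigma(u)=\max_{y\in\varepsilon\Z^d}\{a_y(x)-\tfrac12|u-y|^2\}.
\]
The minimizer $u_y$ satisfies $y-u_y\in\partial\sigma(u_y)$, so $|u_y-y|\le1$. For
any $u$ and any $g\in\partial\sigma(u)$,
\begin{equation}
\sigma(u)-\tfrac12|y-u-g|^2\ \le\ a_y(x)-\tfrac12|u-y|^2\ \le\
\sigma(u)-\tfrac12|u-u_y|^2 .
\label{eq:sandwich}
\end{equation}
The left inequality follows on replacing $\sigma$ by its affine minorant with
slope $g$ in the definition of $a_y$. The right one is strong convexity, and it
shows that the maximum over $y$ is attained. Call $y$ \emph{active} at $u$ if it
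attains this maximum. Some lattice point lies within $\sqrt d\,\varepsilon/2$ of
$u+g$, so \eqref{eq:sandwich} yields
\begin{equation}
\sigma-d\varepsilon^2/8\le\hat\sigma\le\sigma,\qquad\text{and}\qquad
|u-u_y|\le\sqrt d\,\varepsilon/2,\quad|u-y|\le2\quad\text{for active }y.
\label{eq:active}
\end{equation}
In particular the maximum is locally over a finite set, independent of $x$.

\emph{Step 2: definition of $\psi$.}
For $\xi=r\,\iota_\alpha(u)$ with $r>0$, let
\[
T_\alpha(x,\xi)=r\big(\hat\sigma(u)+\varepsilon|\iota_\alpha(u)|^2\big),\qquad
T(x,\xi)=\min_{\alpha:\,r_\alpha(\xi)>0}T_\alpha(x,\xi),\qquad T(x,0)=0 .
\]
Since $d\varepsilon^2/8\le\varepsilon/2$ and $|\iota_\alpha(u)|\ge1$,
\[
\tfrac12\varepsilon|\xi||\iota_\alpha(u)|\le T_\alpha(x,\xi)-S(x,\xi)
\le\varepsilon|\xi||\iota_\alpha(u)| .
\]
Each $\xi\ne0$ has a chart with $|\iota_\alpha(u)|\le\sqrt n$. Therefore
\begin{equation}
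S+\tfrac12\varepsilon|\xi|\le T\le S+\sqrt n\,\varepsilon|\xi|,\qquad
\text{and}\qquad |u|\le2\sqrt n\ \text{ in any chart attaining the minimum.}
\label{eq:T}
\end{equation}
The function $T(x,\cdot)$ is positively homogeneous. It is continuous because, away
from the origin, $T_\alpha\to\infty$ as $r_\alpha\downarrow0$. Let $\cV(x)$ be the
convex hull of the compact set $\{\xi:T(x,\xi)\le1\}$, and let $\psi(x,\cdot)$ be
its gauge. This is the largest sublinear function below $T(x,\cdot)$, so
$0\in\operatorname{int}\cV(x)$ and (i) follows from \eqref{eq:T}. Property (iii)
is clear.

\emph{Step 3: counting vertices.}
An extreme point $v$ of $\cV(x)$ has $\psi(x,v)=T(x,v)=1$. Take a chart attaining
the minimum and write $v=\iota(u)/\ell(u)$, where $\ell(u)=T_\alpha(x,\iota(u))$.
Then
\[
\ell(u)=\varphi(u)-\tfrac12|u|^2+\varepsilon(1+|u|^2),\qquad
\varphi(u)=\max_{y\in\varepsilon\Z^d}\{y^Tu+a_y(x)-\tfrac12|y|^2\}.
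\]
We claim that the active points at $u$ affinely span $\R^d$. If not, some
direction is orthogonal to all their differences, and $\varphi$ is affine on a
short segment $[u_-,u_+]$ with midpoint $u$. As $\varepsilon\le1/2$, the function
$\ell$ is concave on this segment. So the two positive coefficients in
\[
v=\frac{\ell(u_-)}{2\ell(u)}\,\frac{\iota(u_-)}{\ell(u_-)}
+\frac{\ell(u_+)}{2\ell(u)}\,\frac{\iota(u_+)}{\ell(u_+)}
\]
sum to at most one. The points $\iota(u_\pm)/\ell(u_\pm)$ and $0$ lie in $\cV(x)$
and differ from $v$. This contradicts extremality.

Choose $n=d+1$ affinely independent active points, with barycenter $\zeta$. They
are subgradients of $\varphi$ at $u$, so $\zeta$ is interior to
$\partial\varphi(u)$. Thus $u$ is the unique minimizer of
$u'\mapsto\varphi(u')-\zeta^Tu'$, and the pair $(\alpha,\zeta)$ determines $v$.
But $\zeta\in(\varepsilon/n)\Z^d$, and $|\zeta|\le2\sqrt n+2$ by
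\eqref{eq:active} and \eqref{eq:T}. Hence $\cV(x)$ is a polytope with
$O(\varepsilon^{-d})$ vertices.

\emph{Step 4: regularity.}
The minimum defining $a_y(x)$ is always attained in $|u-y|\le1$, so $a_y$ is
Lipschitz with constant $\Lambda(|y|+2)$. Take a chart attaining $T(x,\xi)$, and a
point $y$ that is active in this chart at the state $x'$. Then
$|y|\le2\sqrt n+2$ and $r\le|\xi|$, so
\[
T(x',\xi)\le T(x,\xi)+O(\Lambda|x-x'||\xi|)
\le\big(1+O(\Lambda|x-x'|/\varepsilon)\big)T(x,\xi).
\]
The same multiplicative bound holds for $\psi$. Together with (i), it shows that
$\psi$ is locally Lipschitz.

\emph{Step 5: dissipation.}
Assume the hypothesis of (ii). Let $v$ be a vertex, with $\alpha$ and $u$ as in
Step~3, and let $y$ be active at $u$. For $\xi=r\,\iota(u')$ define
\[
Q_y(\xi)=\tfrac12r|u'-y|^2,\qquad F_y(x',\xi)=r\,a_y(x')-Q_y(\xi).
\]
Since $r=1$ at $\iota(u')$,
\begin{equation}
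DF_y\big(x,\iota(u');\nu,A\iota(u')\big)
=\limsup_{h\downarrow0}\frac{a_y(x+h\nu)-a_y(x)}{h}+G(u'),
\label{eq:split}
\end{equation}
where $G(u')=a_y(x)\,r_\alpha(A\iota(u'))-\nabla Q_y(\iota(u'))^TA\iota(u')$. The
first term in \eqref{eq:split} is finite, is the only one that involves $\nu$, and
does not depend on $u'$. The function $G$ is a polynomial of degree at most three.
Its coefficients are $O(1)$, because $|A|\le L$, $|y|\le2\sqrt n+2$ and
$0\le a_y(x)\le|\iota(y)|$.

By the definition of $a_y$, we have $F_y\le S$ for all $x'$ and all $\xi$ in the
chart, with equality at $(x,\iota(u_y))$. At $u'=u_y$, the derivative
\eqref{eq:split} is therefore at most the corresponding derivative of $S$, and so
at most $-q(\iota(u_y))-\mu$. Since $|u-u_y|=O(\varepsilon)$, it follows that
\[
DF_y\big(x,\iota(u);\nu,A\iota(u)\big)\le-q(\iota(u))-\mu+O(\varepsilon).
\]
Near $(x,\iota(u))$, the function $T_\alpha$ is the maximum of
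$F_y+\varepsilon|\xi|^2/r$ over the finitely many $y$ that are active at that
point. The second summand adds $O(\varepsilon)$ to the derivative. Finally
$\psi\le T_\alpha$, with equality at $(x,\iota(u))$. Hence
\[
D\psi\big(x,\iota(u);\nu,A\iota(u)\big)\le-q(\iota(u))-\mu+O(\varepsilon)
\le-q(\iota(u)),
\]
once $\kappa_1$ is large enough in terms of $n$ and $L$. Homogeneity gives (ii).
\hfill$\Box$
\end{pf}

\noindent\emph{Proof of Theorem~\ref{thm:one}:}
Let $\psi$ satisfy \eqref{eq:one}, and let $x\in\cR$. Any $\xi$ can be written as
$\sum_jp_jv_j$, with vertices $v_j$, weights $p_j\ge0$ and
$\sum_jp_j=\psi(x,\xi)$. With $\nu=f(x)+Bw$ and $A=\partial f(x)$, sublinearity of
$\psi(x+h\nu,\cdot)$ gives
\[
D\psi(x,\xi;\nu,A\xi)\le\sum_jp_j\,D\psi(x,v_j;\nu,Av_j)
\le-\sum_jp_j|Cv_j|_1\le-|C\xi|_1 .
\]
Along a solution of \eqref{eq:sys} and its variational dynamics, $\psi$ is locally
absolutely continuous, and its derivative equals the left-hand side almost
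everywhere. Thus
\begin{equation}
\psi\big(x(t),\Phi_w(t,s)\xi\big)+\int_s^t|C\Phi_w(\tau,s)\xi|_1\,d\tau
\le\psi(x(s),\xi).
\label{eq:int-one}
\end{equation}
Taking $\xi=B_i$ and using Proposition~\ref{prop:gain} gives $\|\cG\|_1\le\gamma$.

Under Assumption~\ref{ass}, take $S$ from \eqref{eq:S-one}, and enlarge $N$ so
that $q(\xi)=|C\xi|_1\le N|\xi|$. Lemma~\ref{lem:reduce} gives a storage with at
most $\kappa_0\mu^{-d}$ vertices that satisfies \eqref{eq:one} with
$\gamma=\|\cG\|_1+(N+|B|)\mu$. For $m\ge\kappa_0$, choose
$\mu=(\kappa_0/m)^{1/d}$.
\hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:inf}:}
As above, \eqref{eq:inf-b} extends from the vertices to all $\xi$. For fixed $t$,
the vector $\Phi_w(t,s)^T\xi$ has derivative
$-\partial f(x(s))^T\Phi_w(t,s)^T\xi$ in $s$. Integrating backwards in time gives
\begin{equation}
\psi\big(x(s),\Phi_w(t,s)^T\xi\big)+\int_s^t|B^T\Phi_w(t,\tau)^T\xi|_1\,d\tau
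\le\psi(x(t),\xi).
\label{eq:int-inf}
\end{equation}
With $s=0$ and $\xi=(C^i)^T$, Proposition~\ref{prop:gain} gives
$\|\cG\|_\infty\le\gamma$. For the converse, apply Lemma~\ref{lem:reduce} to
\eqref{eq:S-inf}, with $\nu=-f(x)-Bw$, $A=\partial f(x)^T$ and
$q(\xi)=|B^T\xi|_1$, and choose $N$ and $\mu$ as before.
\hfill$\Box$

\section{Computing Gain Bounds}
\label{sec:alg}

\subsection{Analysis with Constant Polytopes}

Problem \eqref{eq:KF} is nonconvex, and the iteration of \cite{KF} may stop at a
local optimum. Lemma~\ref{lem:reduce} gives an alternative with a global
guarantee. We first optimize over many fixed rays, in the manner of
\cite{Polanski} and of Markov chain approximations \cite{KD}, and then reduce the
number of vertices.

Let $\tau>0$ with $1/\tau^2$ an integer. Let the columns $U_j$ of $U$ be the points
of $\tau^2\Z^n$ on the boundary of $[-1,1]^n$. For $\xi\ne0$, choose $p(\xi)\ge0$
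with $Up(\xi)=\xi$, supported on the corners of a boundary grid cell that contains
$\xi/|\xi|_\infty$. Put $p(0)=0$. Consider the linear program
\begin{equation}
\min_{c\ge0}\ \bm1^Tc\qquad\text{subject to}\qquad
c^Tp(U_j+\tau A_iU_j)+\tau\big(|CU_j|_1+\tau|U_j|\big)\le c_j
\quad\text{for all }i,j.
\label{eq:lp}
\end{equation}

\begin{theorem}[Convergence of the constant bound]
\label{thm:lp}
Let $\cA$ be stable. For all sufficiently small $\tau$, \eqref{eq:lp} has an
optimal solution $c>0$. Applying Lemma~\ref{lem:reduce}, with $\mu=\tau$, to the
gauge of $\Co\{U_j/c_j\}$ gives a solution of \eqref{eq:KF} with
$O(\tau^{-(n-1)})$ vertices and $\gamma\le\gamma_\cA+O(\tau)$. In particular, as
$m\to\infty$,
\[
\gamma_\cA\le\beta(m)\le\gamma_\cA+O(m^{-1/(n-1)}).
\]
The constants depend only on $\cA$, $B$ and $C$.
\end{theorem}

\begin{pf}
For $\theta\in(0,1]$ let $q_\theta(\xi)=|C\xi|_1+\theta|\xi|$ and
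$S(\xi)=\sup_{A(\cdot)}\int_0^\infty q_\theta(\Phi_A(t,0)\xi)\,dt$, where
$A(\cdot)$ takes values in $\Co\cA$. This is a norm with Lipschitz constant
$O(1)$. It satisfies $S(B_i)\le\gamma_\cA+O(\theta)$ and
$S(\ee^{\tau A_i}\xi)+\int_0^\tau q_\theta(\ee^{tA_i}\xi)\,dt\le S(\xi)$. Hence
\[
S(U_j+\tau A_iU_j)+\tau q_\theta(U_j)\le S(U_j)+O(\tau^2).
\]
Put $\bar c_j=S(U_j)$. The cells have diameter $O(\tau^2)$ and
$\bm1^Tp(\xi)=|\xi|_\infty$, so $\bar c^Tp(\xi)\le S(\xi)+O(\tau^2)|\xi|$. Thus
$\bar c$ is feasible when $\theta$ is a large enough constant multiple of $\tau$,
and an optimal $c$ exists. The entrywise minimum of two feasible vectors is
feasible, so $c\le\bar c$. Also $c_j\ge\tau^2|U_j|>0$.

The gauge $\tilde S(\xi)=\min\{c^Tp:Up=\xi,\ p\ge0\}$ therefore satisfies
$\tilde S(\xi)\le S(\xi)+O(\tau^2)|\xi|$. Summing the constraints of
\eqref{eq:lp}, weighted by a minimizing $p$, gives
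\[
\tilde S(\xi+\tau A_i\xi)\le\tilde S(\xi)-\tau\big(|C\xi|_1+\tau|\xi|\big).
\]
By convexity, $\tilde S'(\xi;A_i\xi)\le-|C\xi|_1-\tau|\xi|$.
Lemma~\ref{lem:reduce}, with $\nu=0$, gives a constant polyhedral gauge with
$O(\tau^{-d})$ vertices. By sublinearity it satisfies \eqref{eq:const}, with
$\gamma=\gamma_\cA+O(\tau)$.
\hfill$\Box$
\end{pf}

The reduction is explicit here, since each of the $O(\tau^{-d})$ relevant numbers
$a_y$ is the value of a convex quadratic program. Applying the theorem to
$(\cA^T,C^T,B^T)$ covers the $\Linfty$ conditions of \cite{KF}.

\subsection{Comparison with Other Approaches}

The iterations of \cite{BM,FG} converge to the gain of a discretized LDI, with
polytopes that may grow at each step. Guglielmi, Laglia and Protasov
\cite[Theorem 1]{GLP} show that, for an irreducible family, a nearly extremal
polytope of the discretized system approximates the Lyapunov exponent with an
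error linear in the step. Combining that argument with the approximation theorems
of Dudley and of Bronshtein and Ivanov \cite{Dudley,BI} is another route to
$O(\varepsilon^{-(n-1)})$ vertices for a constant polytope. The upper bound in
Theorem~\ref{thm:lp} is thus close to known techniques. Approximating each
$S(x,\cdot)$ separately, however, gives no control of the derivative in $x$, which
Theorems~\ref{thm:one} and~\ref{thm:inf} require.

The theorems of \cite{Dudley,BI} approximate a convex body to within $\varepsilon$
using $O(\varepsilon^{-(n-1)/2})$ facets or vertices. Matching lower bounds for
max-plus approximation are derived in \cite{GMQ} from quantization and covering
estimates. Theorem~\ref{thm:lower} shows that certifying a gain in continuous time
can require the square of that number. Its proof also ends with a quantization
estimate, but applies it to a gradient.

\section{Examples}
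\label{sec:examples}

Both examples use the $C^1$ bump function $\chi(y)=\max\{0,1-|y|^2\}^2$, whose
gradient is Lipschitz.

\subsection{A System That Needs Many Vertices}
\label{sec:ex1}

Let $\cO=\{0\}\cup\{e_ie_j^T-e_je_i^T:i\ne j\}\subset\R^{d\times d}$. Assign
distinct points $y_\Omega\in3\Z e_1\subset\R^d$ to the matrices $\Omega\in\cO$,
with the point $0$ assigned to $\Omega=0$. Put $\rho=\ee^{-\pi d}$ and
$b=\rho^2/4$. For $x=[x_0;y]\in\R\times\R^d$ define
\[
f(x)=\begin{bmatrix}-2x_0\\
-2y+\sum_{\Omega\in\cO}\chi(y-y_\Omega)(I+\Omega)(y-y_\Omega)\end{bmatrix},\quad
B=\begin{bmatrix}1&1\\be_1&-be_1\end{bmatrix},\quad
C=\frac12\begin{bmatrix}1&e_1^T\\1&-e_1^T\end{bmatrix}.
\]
Note that $|Cx|_1=\max\{|x_0|,|e_1^Ty|\}$. The Jacobian at
$x_\Omega=[0;y_\Omega]$ is $A_\Omega=\operatorname{diag}(-2,-I+\Omega)$, and we
set $\cA=\{A_\Omega:\Omega\in\cO\}$. We use the notation $A_\Omega$ also for
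$\Omega\in\Co\cO$.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:lower}:}
Constants in this proof depend only on $n$.

\emph{Step 1: the gains.}
The Jacobian $\operatorname{diag}(-2,J(y))$ is bounded and Lipschitz. The bumps
have disjoint supports, and $J=-2I$ outside them. Let $y=y_\Omega+s\nu$ with
$|\nu|=1$ and $0\le s<1$. For any unit vector $\eta$,
\[
\eta^TJ\eta=-2+(1-s^2)^2-4s^2(1-s^2)\,\eta^T\nu\,(\eta^T\nu+\eta^T\Omega\nu)
\le-2+(1-s^2)^2+s^2(1-s^2)\le-1,
\]
because $a(a+a')\ge-1/4$ whenever $|a'|\le1$. Every transition matrix is thus of
the form $\operatorname{diag}(\ee^{-2(t-s)},\Psi)$ with $|\Psi|\le\ee^{-(t-s)}$,
and $\Psi=\ee^{-(t-s)}I$ along the solution $x\equiv0$. The same holds for the LDI
of $\cA$, with $\Omega\equiv0$. So Assumption~\ref{ass} holds, $\cA$ is stable,
and by Proposition~\ref{prop:gain} the three gains in the theorem all equal
\[
\gamma_*=\int_0^\infty\max\{\ee^{-2t},b\ee^{-t}\}\,dt=\tfrac12(1+b^2).
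\]

\emph{Step 2: reduction to a constant polytope.}
The matrices $B$ and $C^T$ have the same range, which contains $x_\Omega$ and
$f(x_\Omega)=-2x_\Omega$. In either system, apply the forcing $x_\Omega/h$ for a
time $h$, then $-f(x_\Omega)$ for a time $t$, and then $-x_\Omega/h$ for a time
$h$. As $h\downarrow0$, the state tends to $x_\Omega$ throughout the middle
interval and the final state tends to $0$. If $\psi$ satisfies \eqref{eq:one}, the
limit of \eqref{eq:int-one} is
\[
\psi(0,\ee^{tA_\Omega}\xi)+\int_0^t|C\ee^{sA_\Omega}\xi|_1\,ds\le\psi(0,\xi).
\]
For $(f,C^T,B^T)$, the limit of \eqref{eq:int-inf} is the same inequality with
$A_\Omega^T=A_{-\Omega}$. In both cases $\psi(0,\cdot)$ satisfies
\eqref{eq:const}. Hence $\gamma_1(m)$ and $\gamma_\infty(m)$ are at least
$\beta(m)$.

It remains to consider a gauge $\psi$ with at most $m$ vertices that satisfies
\eqref{eq:const} with $\gamma=\gamma_*+\varepsilon$, and to show that
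$\varepsilon\ge c\,m^{-1/d}$. We know that $\varepsilon\ge0$.

\emph{Step 3: the gauge is close to a quadratic.}
Put $\varphi(u)=\psi([1;u])$ and $W(u)=\varphi(u)-\frac12(1+|u|^2)$. The solution
of $\dot\xi=A_\Omega\xi$ from $[1;u]$ is
\begin{equation}
\xi(t)=\ee^{-2t}\,[1;\ee^t\ee^{t\Omega}u].
\label{eq:flow}
\end{equation}
For any $t\ge\pi d$, each unit vector of $\R^d$ equals $\pm\ee^{t\Omega}e_1$ for
some $\Omega\in\Co\cO$. This is trivial for $d=1$. For $d\ge2$, a planar rotation
has a skew-symmetric logarithm whose entries above the diagonal have Euclidean
norm at most $\pi$, and hence absolute sum at most $\pi d$.

Let $|u|\le\rho$. We can align $u$ with $\pm e_1$ during $[0,\pi d]$ and use
$\Omega=0$ afterwards. Since $|u|\ee^{-t}\le\ee^{-2t}$ on $[0,\pi d]$, this gives
$|C\xi(t)|_1=\max\{\ee^{-2t},|u|\ee^{-t}\}$ for all $t$. Integrating
\eqref{eq:const} yields
\begin{equation}
W(u)\ge0\qquad\text{for }|u|\le\rho .
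\label{eq:Wlow}
\end{equation}
Now let $g\in\cU=\{g:\rho/4\le|g|\le\rho/2\}$ and $t=\log(|g|/b)$. Then
$t\ge\pi d$, so $g=\pm\ee^t\ee^{t\Omega}be_1$ for some $\Omega\in\Co\cO$.
Integrating \eqref{eq:const} from the matching column of $B$ gives
$\ee^{-2t}\varphi(g)+\frac12(1-\ee^{-2t})\le\gamma_*+\varepsilon$. As
$\ee^t\le2/\rho$, we get
\begin{equation}
W(g)\le\ee^{2t}\varepsilon\le\varepsilon':=4\varepsilon/\rho^2
\qquad\text{for }g\in\cU .
\label{eq:Wup}
\end{equation}
If $\varepsilon'\ge\rho^2/8$, the required bound holds with a small enough $c$. So
assume $\varepsilon'<\rho^2/8$.

\emph{Step 4: the vertices are dense on average.}
Define the locally Lipschitz function
\[
E(g)=\min_{|u|\le\rho}\{W(u)+\tfrac12|u-g|^2\}.
\]
By \eqref{eq:Wlow} and \eqref{eq:Wup}, $0\le E\le\varepsilon'$ on $\cU$. For
$g\in\cU$, every minimizer has $|u-g|<\rho/2$, and so lies in the open ball. The
objective differs from $\varphi(u)-g^Tu$ by a term independent of $u$. Hence
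$g\in\partial\varphi(u)$ at each minimizer. At almost every $g\in\cU$ the function
$E$ is differentiable. There every minimizer satisfies $\nabla E(g)=g-u$, so the
minimizer $u=u(g)$ is unique.

For such $g$, the point $[1;u]/\varphi(u)$ is a vertex. Otherwise it is the
midpoint of a segment in the boundary of the polytope, and $\psi$ is linear on the
cone over that segment. Then $\varphi$ is affine on a segment with $u$ in its
relative interior, which contradicts uniqueness. So $u(g)$ takes at most $m$
values.

By \eqref{eq:flow}, condition \eqref{eq:const} at $[1;u]$ gives
$-2\varphi(u)+\varphi'(u;(I+\Omega)u)\le-1$. Since $g\in\partial\varphi(u)$ and
$\Omega$ is skew-symmetric, this implies $(g-u)^T(I+\Omega)u\le2W(u)$. Adding
$(g-u)^T(I+\Omega)(g-u)=|g-u|^2$, we obtain
\[
\nabla E(g)^T(I+\Omega)g\le2E(g)\le2\varepsilon'
\qquad\text{for all $\Omega\in\cO$ and almost all $g\in\cU$.}
\]
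Let $R(g)=2\varepsilon'-\nabla E(g)^Tg$. As $\cO=-\cO$ contains $0$, we have
$R\ge0$ and $|\nabla E^T\Omega g|\le R$ for each $\Omega\in\cO$. The divergence
theorem and $0\le E\le\varepsilon'$ give $\int_\cU R=O(\varepsilon)$. By
Lagrange's identity,
\[
|g|\,|\nabla E|\le|\nabla E^Tg|+\sum_{\Omega\in\cO}|\nabla E^T\Omega g|
\le2\varepsilon'+d^2R .
\]
Therefore $\int_\cU|g-u(g)|\,dg=O(\varepsilon)$. On the other hand, for a small
constant $c'>0$, balls of radius $c'm^{-1/d}$ around the values of $u(g)$ cover at
most half the volume of $\cU$. So the integral is at least
$\frac12c'm^{-1/d}\operatorname{vol}\cU$. This proves
$\varepsilon\ge c\,m^{-1/d}$.
\hfill$\Box$

\subsection{A System with No Constant Certificate}
\label{sec:ex2}

Consider the cascade
\[
\dot x_1=-x_1+w,\qquad\dot x_2=-x_2+\sin x_1,\qquad
\dot x_3=-x_3+x_2+g(y),\qquad z=x_3,
\]
where $y=(x_2,x_3)$. For $g=0$ and $w\equiv1$, the solution from the origin has
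$\dot x_2>0$ and $\dot x_3=x_2-x_3>0$ for $t>0$. Its projection to the $y$-plane
is thus the graph of a function $x_3=\phi(x_2)$, smooth for $t>0$. Let $y^*$ be
the point reached at $t=1$. For small $\delta>0$, put
\[
g(y)=2\,(x_3-\phi(x_2))\,\chi\big((y-y^*)/\delta\big)
\]
near $y^*$, and $g=0$ elsewhere. Then $g$ vanishes along that solution, so the
state $x(1)$ remains reachable. The Jacobian there satisfies
$\partial f(x(1))e_3=e_3$. Every gauge has $\psi'(e_3;e_3)=\psi(e_3)>0$, so
\eqref{eq:const} fails. The conditions \eqref{eq:KF} are infeasible for every $m$
and every relaxation, even if only reachable Jacobians are enclosed. The
transposed Jacobian also has the eigenvalue $1$, so the same is true of the
$\Linfty$ conditions of \cite{KF}.

Assumption~\ref{ass} nevertheless holds for small $\delta$. The gradient of $g$ is
Lipschitz, and $|g|=O(\delta)$ and $|\partial g|=O(1)$ as $\delta\to0$. On a fixed
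disc around $y^*$, the speed $|\dot y|$ is bounded and $\dot x_3$ exceeds a
positive constant, for all inputs. Each visit to this disc therefore spends a time
$O(\delta)$ in the support of $g$, and travel from that support to the edge of the
disc takes at least a fixed time. So the time spent in the support during $[s,t]$
is $O(\delta(1+t-s))$. For small $\delta$,
\[
\exp\int_s^t\Big(-1+\frac{\partial g}{\partial x_3}\Big)d\tau
\le2\ee^{-(t-s)/2}.
\]
The Jacobian is bounded and lower triangular, and its other diagonal entries are
$-1$. The variational dynamics are thus uniformly exponentially stable.
Theorems~\ref{thm:one} and~\ref{thm:inf} give certificates for both gains with
error $O(m^{-1/2})$.

\section{Conclusions}

Under Assumption~\ref{ass}, state-dependent polytopes with $m$ vertices certify
the true incremental $\Lone$ and $\Linfty$ gains of \eqref{eq:sys} to within
$O(m^{-1/(n-1)})$, and this order is optimal in the worst case. Constant polytopes
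approach the gain of a stable relaxation at the same optimal rate, but they can
fail altogether on a contracting system.

The state-dependent conditions must hold at every reachable state, and our
construction of the storage is not a finite algorithm. Finding economical finite
descriptions of the coefficients $a_y(x)$ is a natural next step. Our lower bound
also uses a number of modes that grows with $n$, so better rates may hold when the
number of modes is fixed.

\end{document}
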